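# On the Minimax Rate of Decentralized Learning with Pairwise Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking, similarity learning and several other tasks lead to objectives that average a loss over all pairs of observations. When the data are spread over a network, most pairs are initially available at no node, so observations must travel along with the model parameters. Existing gossip methods converge at rate $1/\sqrt t$ after $t$ iterations, and existing lower bounds suggest that a network of diameter $\Delta$ forces an error of order $\Delta/t$. This article determines the optimal use of communication for convex Lipschitz pairwise losses. If $t$ rounds are available and $K$ observations may leave their node, the minimax error on every connected graph is of order $1/K+\Delta/(t\sqrt K)$, up to logarithmic factors. On bounded-degree graphs whose links carry one observation or one vector per round, it is of order $1/t+\Delta/t^{3/2}$. Accuracy $\varepsilon$ then takes $\tilde\Theta(\Delta+1/\varepsilon+(\Delta/\varepsilon)^{2/3})$ rounds. The upper bound comes from a multiscale primal-dual recursion that the network executes in parallel over time. The lower bound holds for all randomized black-box procedures, with no span assumption.

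## 1 Introduction

Data gathered by sensors, phones or separate institutions often cannot be pooled, because links are slow or because raw records are sensitive. When the empirical risk is an average over single observations, the cost of minimizing it over a network is well understood. For non-smooth convex losses, accuracy $\varepsilon$ takes of order $\Delta/\varepsilon$ communication rounds on a graph of diameter $\Delta$ (Scaman et al., 2018). The risks used in ranking, AUC maximization and metric learning are instead $U$-statistics of degree two. A term of such a risk can only be evaluated where two observations meet.

Colin et al. (2015, 2016) introduced gossip algorithms for this setting, in which auxiliary observations move through the graph. Colin et al. (2026) proved that their optimization method converges at rate $\log t/\sqrt t$, with constants governed by the spectral gap. They also gave a lower bound of order $\tilde\Delta/t+1/\sqrt t$, where $\tilde\Delta\in[\Delta,2\Delta]$. Its second term counts gradient evaluations. Its first term is obtained by tying the pieces of a hard objective to distant nodes.

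Pairwise algorithms move observations, however, and the pieces of the objective move with them. This consumes bandwidth, but it can also save trips across the network. The purpose of this article is to quantify both effects. For $L$-Lipschitz losses on a domain of radius $R$, we show that the minimax error after $t$ rounds, when $K$ observations may be disclosed, is

$$
LR\left(\frac1K+\frac{\Delta}{t\sqrt K}\right) \tag{1}
$$

up to logarithmic factors. With unit bandwidth and bounded degrees, $K$ is of order $t$. The number of rounds needed to reach error $\varepsilon LR$ is then

$$
\tilde\Theta\left(\Delta+\frac1\varepsilon+\Big(\frac{\Delta}{\varepsilon}\Big)^{2/3}\right). \tag{2}
$$

For example, take $\Delta=1/\varepsilon$. Shipping a random sample of pairs to one node takes $\varepsilon^{-2}$ rounds. The classical bound $\Delta/\varepsilon$ also equals $\varepsilon^{-2}$. The true complexity is $\varepsilon^{-4/3}$.

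The article makes three contributions:

1. We design a primal-dual recursion that converges at rate $\log T/T$ in $T$ steps and is stable under perturbations of its trajectory.
2. We use this stability to execute about $\sqrt K$ steps at the price of logarithmically many trips across the network. This gives the upper bound in (1).
3. We prove the matching lower bound for arbitrary randomized procedures, even when numerical messages are unlimited in size.

These results concern communication. Local computation and storage are polynomial but are not charged. The minimax error is taken over losses and over placements of the data, and the logarithmic factors include the dimension.

Section 2 describes the framework and earlier work. Section 3 deals with the estimation of pairwise averages along a trajectory. Section 4 presents the algorithm, its rate and the lower bound. Section 5 collects extensions and open questions. Complete proofs are given in the Appendix.

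## 2 Background and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_\Theta$ is the projection onto $\Theta$, and $C$ denotes universal constants. An *array* is a family $H=(H_{ij})_{i,j\in[n]}$ of vectors of $\mathbb R^d$. We write

$$
\widehat H=\frac1{n^2}\sum_{i,j}H_{ij},\qquad \langle H,H'\rangle=\frac1{n^2}\sum_{i,j}\langle H_{ij},H'_{ij}\rangle,\qquad \|H\|^2=\langle H,H\rangle .
$$

Note that $\|\widehat H\|\le\|H\|$.

### 2.1 Decentralized Setup - Framework

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph of diameter $\Delta\ge1$. Each of the observations $x_1,\dots,x_n$ starts at some node. The placement is known and arbitrary, so one observation per node is a special case. The goal is to minimize

$$
F(\theta)=\frac1{n^2}\sum_{i,j=1}^nf_{ij}(\theta),\qquad f_{ij}=f(\cdot\,;x_i,x_j),
$$

over a closed convex set $\Theta$ that contains $0$ and lies in the ball of radius $R$. Each $f_{ij}$ is convex and $L$-Lipschitz on $\mathbb R^d$.

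A procedure performs local computations at times $0,1,\dots,t$, separated by communication rounds. At time $t$, every node outputs a point of $\Theta$. Procedures may be randomized and adaptive, and they obey the following constraints.

- **$C_1$ (bandwidth).** In one round, a link carries at most $B$ items in each direction. An item is a copy of an observation, a vector of $\mathbb R^d$ or an index.
- **$C_2$ (disclosure).** At most $K$ distinct observations ever leave the node where they start.
- **$C_3$ (black box).** Observations are accessed only through an oracle. A node holding $x_i$ and $x_j$ may choose $y\in\mathbb R^d$ and $\lambda>0$. It receives $f_{ij}(y)$, the least-norm subgradient at $y$, and
$$\operatorname{prox}_{\lambda f_{ij}}(y)=\arg\min_p\Big\{f_{ij}(p)+\frac{\|p-y\|^2}{2\lambda}\Big\}.$$
Each node makes at most $Q$ queries.

For the hinge and logistic ranking losses with linear scores, the proximal step is a one-dimensional problem.

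### 2.2 Earlier Work

For separable objectives with immobile data, Arjevani and Shamir (2015) proved round lower bounds by splitting a chain of coupled coordinates between two machines. Scaman et al. (2018) extended these bounds to graphs. Woodworth and Srebro (2016) handled randomized algorithms and proximal oracles by means of random directions, flat regions and orthogonal copies of a chain. Our lower bound adapts these devices to procedures that choose adaptively which observations to move.

A local sample is known to reduce the number of rounds for smooth finite sums (Shamir et al., 2014; Lee et al., 2015). Jin et al. (2025) showed that one sample can serve for all subproblems of an outer loop, provided these are solved very accurately and then randomly perturbed. Their trade-off between samples and full gradients has the same shape as the second term of (1). Related rounding arguments go back to Saks and Zhou (1999).

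These optimization methods use exact full gradients. In the pairwise setting, a single exact gradient requires all $n^2$ pairs to meet, so the subproblems cannot be solved accurately. This is the main obstacle we have to overcome.

For estimation, Gopalan et al. (2025) showed that two parties can approximate the mean of a bounded kernel to accuracy $\varepsilon$ by exchanging $O(1/\varepsilon)$ samples. Their protocol cancels the linear terms of the decomposition of Hoeffding (1948), and we use it as a building block.

Our recursion is of the type introduced by Chambolle and Pock (2011). Its attraction to past iterates is inspired by Allen-Zhu (2017) and Alacaoglu and Malitsky (2022). Nested reference points appear in Zhou et al. (2018). The way we parallelize over time follows the parareal scheme of Lions et al. (2001).

## 3 Decentralized Estimation of Pairwise Averages

### 3.1 Two Estimators

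An *estimator of order $l$* is a random linear form $\mathsf E(H)=\sum_{i,j}W_{ij}H_{ij}$, with scalar weights satisfying $\sum_{i,j}|W_{ij}|\le3$, such that for every fixed array $H$,

$$
\mathbb E\,\mathsf E(H)=\widehat H,\qquad \mathbb E\|\mathsf E(H)-\widehat H\|^2\le4^{-l}\|H\|^2 .
$$

The *local estimator* averages $H_{ij}$ over $4^l$ independent uniform pairs. Once these pairs are stored at a node, it needs no communication.

The *network estimator* is that of Gopalan et al. (2025). Let $k=2^l$, and draw independent uniform indices $I_1,\dots,I_k,J_1,\dots,J_k$, called *landmarks*. Set

$$
\mathsf E(H)=\frac1{kn}\sum_{a=1}^k\sum_{j=1}^nH_{I_aj}+\frac1{kn}\sum_{b=1}^k\sum_{i=1}^nH_{iJ_b}-\frac1{k^2}\sum_{a,b=1}^kH_{I_aJ_b}.
$$

It discloses only $2^{l+1}$ observations, but each evaluation requires a sum over the network.

**Lemma 1.** *Both estimators are of order $l$.*

### 3.2 Non-asymptotic Tracking Bounds

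Let $T=2^M$ with $M\ge1$. We consider sequences $v(1),\dots,v(T)$ of vectors or arrays, with $v(0)=0$.

For $0\le l\le M$, cut $\{1,\dots,T\}$ into consecutive *blocks of level $l$*, each of length $2^l$. Let $v^l(s)$ be the mean of $v$ over the level-$l$ block preceding the one that contains $s$. On the first block, set $v^l(s)=0$. Thus $v^0(s)=v(s-1)$ and $v^M(s)=0$. For $S\le T$, the *fluctuation* of $v$ is

$$
\mathcal N_S(v)=\sum_{s=1}^S\sum_{l=0}^M2^{-l}\|v(s)-v^l(s)\|^2 .
$$

A *tracker* $\mathsf G$ attaches an independent estimator of order $l$ to each block of level $l<M$. Write $\mathsf E_{l,s}$ for the estimator of the level-$l$ block containing $s$. For a sequence of arrays $a$, put

$$
\mathsf Ga(s)=\sum_{l=0}^{M-1}\mathsf E_{l,s}\big(a^l(s)-a^{l+1}(s)\big).
$$

This is an estimate of $\widehat a(s-1)$. It is linear in $a$ and involves only the values of $a$ before step $s$.

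The tracker is *compatible* with a filtration $(\mathcal F_s)$ if the estimator of any block starting at $s$ is $\mathcal F_s$-measurable and independent of $\mathcal F_{s-1}$.

**Proposition 1 (Tracking error).** *Let $\mathsf G$ be compatible with $(\mathcal F_s)$. Let $a$ and $z$ be bounded adapted sequences of arrays and of vectors. For every fixed $w\in\mathbb R^d$ and $S\le T$,*

$$
\Big|\,\mathbb E\sum_{s=1}^S\big\langle\mathsf Ga(s)-\widehat a(s-1),\,z(s)-w\big\rangle\Big|\le\sqrt{6\;\mathbb E\mathcal N_S(a)\;\mathbb E\mathcal N_S(z)} .
$$

Both results are proved in Appendix A.

## 4 Decentralized Optimization of a Pairwise Objective Function

By rescaling, we take $L=R=1$ in the algorithm and in all proofs.

### 4.1 A Multiscale Primal-Dual Recursion

Proposition 1 calls for a recursion whose own dissipation controls $\mathcal N_S$. We obtain one by attracting each iterate to its past averages at every scale. Set

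$$
\gamma=24,\qquad \lambda=\gamma\sum_{l=0}^M2^{-l},\qquad \mathsf Av(s)=\frac\gamma\lambda\sum_{l=0}^M2^{-l}v^l(s).
$$

Then $\mathsf Av(s)$ is a convex combination of $v(0),\dots,v(s-1)$.

A sequence of parameters $\theta$ determines a sequence of arrays $\alpha=\Psi(\theta)$ through

$$
\alpha_{ij}(s)=\frac{y-\operatorname{prox}_{\lambda f_{ij}}(y)}\lambda,\qquad y=\lambda\,\mathsf A\alpha_{ij}(s)+2\theta(s)-\theta(s-1). \tag{3}
$$

Any node that holds $x_i$ and $x_j$ can compute $\alpha_{ij}$ from $\theta$. The full array is never formed. Given a tracker $\mathsf G$, the primal step is

$$
\theta(s)=\Pi_\Theta\big(\mathsf A\theta(s)-\lambda^{-1}\mathsf G\alpha(s)\big). \tag{4}
$$

**Proposition 2 (Convergence).** *Let $\mathsf G$ be compatible with $(\mathcal F_s)$. Let $\theta$ be an adapted $\Theta$-valued sequence and $\alpha=\Psi(\theta)$. Suppose that the two sides of (4) are within distance $1/T$ for every $s$. Then $\bar\theta=T^{-1}\sum_{s=1}^T\theta(s)$ satisfies*

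$$
\mathbb EF(\bar\theta)-\min_\Theta F\le\frac{30M+221}T .
$$

With network estimators, the recursion discloses at most $2MT$ observations. Executed step by step, however, it takes of order $\Delta T$ rounds.

### 4.2 Parallel-in-Time Execution - Convergence Analysis

Fix a power of two $\tau$ with $2\le\tau\le T$, and call the blocks of length $\tau$ *epochs*. Let $\mathsf G$ be made of network estimators, and choose a root node.

If a guess of the trajectory over an epoch is broadcast, the network can evaluate $\mathsf G$ along the whole guess in one trip. The root then corrects the guess using local estimators only. For this purpose it stores $P$ independent *local trackers* $\mathsf G_1,\dots,\mathsf G_P$. Each consists of one local estimator of order $l$ for every level-$l$ block of an epoch, for all $l$ with $2^l<\tau$. No other level is needed for sequences that vanish before the epoch. The same local trackers are used in every epoch.

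> **Algorithm 1** (Parallel-in-time pairwise optimization)
>
> **Require:** $T$, $\tau$, $\;P=\lceil\log_2(27dT^6)\rceil$, $\;h=1/(3T^3\sqrt d)$.
>
> 1. The root draws $\mathsf G,\mathsf G_1,\dots,\mathsf G_P$. It collects the landmarks of $\mathsf G$ and the pairs of the $\mathsf G_r$, and broadcasts the landmarks.
> 2. **For** each epoch, do the following. All trajectories $\theta_r$ agree with the committed values before the epoch, and $\alpha_r=\Psi(\theta_r)$.
>    - Set $\theta_0(s)=0$ on the epoch.
>    - **For** $r=1,\dots,P$: broadcast $\theta_{r-1}$, and aggregate $\mathsf G\alpha_{r-1}(s)$ at the root for all $s$ in the epoch. The root then computes, in increasing order of $s$,
>    $$g_r(s)=\mathsf G\alpha_{r-1}(s)+\mathsf G_r(\alpha_r-\alpha_{r-1})(s),\qquad \theta_r(s)=\Pi_\Theta\big(\mathsf A\theta_r(s)-\lambda^{-1}g_r(s)\big).$$
>    - Draw a fresh $U$, uniform on $[0,1)$. Commit and broadcast $\theta(s)=\Pi_\Theta\big(h\lfloor\theta_P(s)/h+U\rfloor\big)$ for $s$ in the epoch, rounding each coordinate.
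> 3. **Return** $\bar\theta=T^{-1}\sum_s\theta(s)$ at every node.

Let $\theta^\circ$ be the *exact continuation* of the committed values, obtained by running (3)–(4) through the current epoch. It is a fixed point of the inner loop, whatever the local trackers are. The next result shows that the inner loop converges to it geometrically.

**Proposition 3 (Contraction).** *Suppose that the values committed before an epoch depend only on the estimators of $\mathsf G$ attached to blocks that start before it, and on randomness independent of all trackers. Then, for every $r\le P$ and every $s$ in the epoch,*

$$
\mathbb E\|\theta_r(s)-\theta^\circ(s)\|\le9\tau\,2^{-r}.
$$

This removes the obstacle described in Section 2.2. The object computed to high accuracy is a sample path of a stochastic recursion, so no exact gradient is needed. After rounding, the committed values coincide with high probability with values that do not depend on the stored pairs. These pairs can therefore be used again.

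**Theorem 1 (Upper bound).** *Consider any connected graph, any placement of the data, and integers $B\ge1$, $t\ge C\Delta$ and $1\le K\le Bt$. There is a procedure satisfying $C_1$–$C_3$, with $Q\le2nK^2$, in which all nodes output the same point $\bar\theta$ and*

$$
\mathbb EF(\bar\theta)-\min_\Theta F\le C\,LR\,\log^{5/2}(2dK)\left(\frac1K+\frac{\Delta}{t\sqrt K}\right).
$$

*Sketch of proof.* Up to logarithms, Algorithm 1 has error $1/T$, discloses $T+\tau^2$ observations, and makes $T/\tau$ trips across the network. We take $\tau\approx\sqrt K$ and $T\approx\min\{K,\tau t/\Delta\}$. Appendix B gives the full proof, along with those of Propositions 2 and 3. ∎

### 4.3 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $V_1,V_2\subset\mathcal V$ be at distance $\delta\ge1$, each holding at least $n/4$ observations initially. Let $1\le K\le n/64$ and $k=\lfloor t/\delta\rfloor+2$. Let $\Theta$ be the ball of radius $R$ in dimension $d\ge CK^2k^4\log(|\mathcal V|Qk)$.*

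*Consider any procedure satisfying $C_3$, with unlimited bandwidth, in which at most $K$ of the observations starting in $V_1$ or $V_2$ ever leave their set. For any node, there is a symmetric loss for which the output $\theta$ of that node satisfies*

$$
\mathbb EF(\theta)-\min_\Theta F\ge\frac{LR}{2^{12}}\left(\frac1K+\frac1{k\sqrt K}\right).
$$

*If $2t<\delta$, the right-hand side can be replaced by $LR/4$.*

The proof is in Appendix C. The first term is specific to pairwise objectives. The second uses $16K$ independent chains. Moving $K$ observations affects only a small fraction of them, and each of the others advances by one link every $\delta$ rounds.

**Corollary 1 (Minimax rate).** *Take the worst case over losses and placements, with $n$, $Q$ and $d$ large enough for both theorems to apply.*

1. *On every connected graph, for $t\ge C\Delta$ and $K\le Bt$, the minimax error is given by (1), up to a factor $O(\log^{5/2}(2dK))$.*
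2. *On every connected graph of bounded degree, with $B=1$, $t\ge C\Delta$ and no disclosure constraint, the minimax error is $\tilde\Theta\big(LR(1/t+\Delta/t^{3/2})\big)$. For $\varepsilon<1/4$, the number of rounds needed to reach error $\varepsilon LR$ is given by (2).*

*Proof.* Split the data evenly between two nodes at distance $\Delta$, and take these nodes as $V_1$ and $V_2$. The first claim follows from Theorems 1 and 2.

For the second, apply Theorem 1 with $K=t$. If degrees are at most $D$, then at most $2Dt$ observations can leave the two nodes, so Theorem 2 applies with $K=2Dt$. Its last statement gives $t\ge\Delta/2$ when $\varepsilon<1/4$. Solving for $t$ yields (2). ∎

The conditions on $n$, $Q$ and $d$ can be met with values polynomial in $K$, $t$ and $\log|\mathcal V|$.

Theorem 2 also applies with one observation per node. In that case, the first claim holds on paths and square grids, where $\delta$ can be taken of order $\Delta$. It holds up to logarithms on all graphs of polylogarithmic diameter. The rate in the second claim holds on two large cliques joined by a path.

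## 5 Concluding Remarks and Future Work

### 5.1 Federated Learning

A server with at least two clients forms a star graph. With unlimited bandwidth, Corollary 1 shows that $N$ rounds and $K$ disclosed observations give a minimax error of $\tilde\Theta\big(LR(1/K+1/(N\sqrt K))\big)$.

In particular, error $LR/\sqrt n$ can be reached with $\tilde O(\sqrt n)$ disclosed observations and $\tilde O(n^{1/4})$ rounds. The first quantity is necessary, and so is the second given the first.

### 5.2 $U$-statistics of Higher Degree

The rate (1) holds for losses of any fixed degree $q\ge2$, such as triplet losses, with constants and a polynomial query bound that depend on $q$. The lower bound is inherited from degree two. For the upper bound, only the network estimator needs a new construction.

Let $\mu$ be the uniform measure on $[n]$. Let $\nu_1,\dots,\nu_q$ be the empirical measures of independent lists of $k$ landmarks. Integrate $H$ against

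$$
\sum_{a=1}^q\nu_1\otimes\dots\otimes\nu_{a-1}\otimes\mu\otimes\nu_{a+1}\otimes\dots\otimes\nu_q\;-\;(q-1)\,\nu_1\otimes\dots\otimes\nu_q .
$$

Each tuple involved has at most one entry that is not a landmark. The Hoeffding component indexed by $I\subset[q]$ receives the coefficient $1-|I|$. The estimator is therefore unbiased, with variance at most $(q-1)^2\|H\|^2/k^2$. It suffices to take $k=(q-1)2^l$. The bound $3$ on the weights becomes $2q-1$, which only affects constants.

### 5.3 Conclusion

We have determined, up to logarithmic factors, how latency, bandwidth and disclosure limit decentralized convex learning with pairwise objectives. Three questions remain open:

- Our nodes store of order $K$ observations and vectors. We do not know the optimal rate with constant memory.
- The factor $\log d$ comes only from the rounding step, and may be unnecessary.
- Algorithm 1 uses a spanning tree and a global clock. It would be useful to reach the same rate with an asynchronous gossip protocol.

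## Appendix A. Pairwise estimation

### A.1 Proof of Lemma 1

The claim is immediate for the local estimator. The absolute weights of the network estimator sum to at most $3$. Define

$$
\tilde H_{ij}=H_{ij}-\frac1n\sum_{j'}H_{ij'}-\frac1n\sum_{i'}H_{i'j}+\widehat H .
$$

This is the orthogonal projection of $H$ onto arrays with zero row and column means, so $\|\tilde H\|\le\|H\|$. We have

$$
\mathsf E(H)-\widehat H=-\frac1{k^2}\sum_{a,b}\tilde H_{I_aJ_b}.
$$

The $k^2$ summands are centered and pairwise orthogonal in $L^2$, because the rows and columns of $\tilde H$ have mean zero. The variance is therefore $\|\tilde H\|^2/k^2\le4^{-l}\|H\|^2$. ∎

### A.2 Proof of Proposition 1

Let $e_l(s)$ be the error of $\mathsf E_{l,s}$ on the array $a^l(s)-a^{l+1}(s)$. By telescoping, $\mathsf Ga(s)-\widehat a(s-1)=\sum_{l<M}e_l(s)$.

Suppose that the level-$l$ block containing $s$ starts at $s'$. Then $a^l(s)$, $a^{l+1}(s)$ and $z^l(s)$ are $\mathcal F_{s'-1}$-measurable, while $\mathsf E_{l,s}$ is independent of $\mathcal F_{s'-1}$. Hence $\mathbb E\langle e_l(s),z^l(s)-w\rangle=0$, and

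$$
2^l\,\mathbb E\|e_l(s)\|^2\le2\cdot2^{-l}\,\mathbb E\|a(s)-a^l(s)\|^2+4\cdot2^{-(l+1)}\,\mathbb E\|a(s)-a^{l+1}(s)\|^2 .
$$

Summing over $s$ and $l$ gives $\sum_{s,l}2^l\,\mathbb E\|e_l(s)\|^2\le6\,\mathbb E\mathcal N_S(a)$. The quantity to be bounded equals $\big|\sum_{s,l}\mathbb E\langle e_l(s),z(s)-z^l(s)\rangle\big|$. The Cauchy–Schwarz inequality concludes. ∎

## Appendix B. Pairwise optimization

### B.1 Preliminary Results

Write $\dot v(s)=v(s)-v(s-1)$ and $\mathsf Dv(s)=\sum_{l=0}^M2^{-l}\big(v(s)-v^l(s)\big)$. Then

$$
\lambda(v-\mathsf Av)=\gamma\,\mathsf Dv,\qquad \sum_{s\le S}\|\dot v(s)\|^2\le\mathcal N_S(v).
$$

By the optimality condition of the proximal step, (3) implies

$$
\alpha_{ij}(s)\in\partial f_{ij}\big(p_{ij}(s)\big),\qquad p_{ij}(s)=\theta(s)+\dot\theta(s)-\gamma\,\mathsf D\alpha_{ij}(s). \tag{5}
$$

In particular, $\|\alpha_{ij}(s)\|\le1$ and $\|\mathsf G\alpha(s)\|\le6M$.

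For any two vector sequences $u$ and $z$, with arbitrary initial values, expanding the products gives

$$
\sum_{s=1}^S\big[\langle\dot u(s),z(s)\rangle+\langle u(s),\dot z(s)\rangle\big]=\langle u(S),z(S)\rangle-\langle u(0),z(0)\rangle+\sum_{s=1}^S\langle\dot u(s),\dot z(s)\rangle. \tag{6}
$$

**Lemma 2.** *For every sequence $v$ with $v(0)=0$, every $w$ and every $1\le S\le T$,*

$$
2\sum_{s=1}^S\langle\mathsf Dv(s),v(s)-w\rangle\ge\mathcal N_S(v)+\|v(S)-w\|^2-(M+1)\|w\|^2 .
$$

*Proof.* At each step and level,

$$
2\langle v-v^l,v-w\rangle=\|v-v^l\|^2+\|v-w\|^2-\|v^l-w\|^2 .
$$

Apply Jensen's inequality on each level-$l$ block that precedes the block of $S$. This gives

$$
\sum_{s=1}^S\|v^l(s)-w\|^2\le2^l\|w\|^2+\sum_{s=1}^{S-1}\|v(s)-w\|^2 .
$$

Sum the first identity over $s$, insert this bound, multiply by $2^{-l}$ and sum over $l$. ∎

### B.2 Proof of Proposition 2

Let $\theta^\star$ minimize $F$ on $\Theta$, and choose $\beta_{ij}\in\partial f_{ij}(\bar\theta)$. Put $z=\theta-\theta^\star$, $a=\alpha-\beta$, $g=\mathsf G\alpha$ and $N=\mathcal N_T(\theta)+\mathcal N_T(\alpha)$. Until the last step, all inequalities hold for every realization.

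**Dual step.** The subgradient inequalities at $\bar\theta$ and at $p_{ij}(s)$ give

$$
f_{ij}(\bar\theta)-f_{ij}(\theta^\star)\le\langle\beta_{ij},\bar\theta-p_{ij}(s)\rangle+\langle\alpha_{ij}(s),p_{ij}(s)-\theta^\star\rangle .
$$

Sum over $s$, use $T\bar\theta=\sum_s\theta(s)$, substitute (5) and average over pairs:

$$
T\big(F(\bar\theta)-F(\theta^\star)\big)\le\sum_{s=1}^T\Big[\langle\widehat\alpha(s),z(s)\rangle+\langle\widehat a(s),\dot z(s)\rangle-\gamma\langle\mathsf D\alpha(s),a(s)\rangle\Big].
$$

Apply (6) with $u=\widehat a$. The two boundary terms are at most $4$ and $1$, and the last sum in (6) is at most $N/2$. Apply also Lemma 2 to $\alpha$, with $w=\beta$. We obtain

$$
T\big(F(\bar\theta)-F(\theta^\star)\big)\le\sum_s\langle\widehat\alpha(s-1),z(s)\rangle+5+\frac N2-\frac\gamma2\mathcal N_T(\alpha)+\frac\gamma2(M+1). \tag{7}
$$

**Primal step.** Let $\theta'(s)$ be the right-hand side of (4). The projection inequality reads

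$$
\big\langle g(s)+\lambda(\theta'(s)-\mathsf A\theta(s)),\,\theta'(s)-\theta^\star\big\rangle\le0 .
$$

Replacing $\theta'(s)$ by $\theta(s)$ changes the left-hand side by at most $(\|g(s)\|+4\lambda)/T\le(6M+8\gamma)/T$. Lemma 2, with $w=\theta^\star$, then yields

$$
\sum_s\langle g(s),z(s)\rangle\le-\frac\gamma2\mathcal N_T(\theta)+\frac\gamma2(M+1)+6M+8\gamma. \tag{8}
$$

**Tracking error.** Proposition 1, applied to $\alpha$, $\theta$ and $w=\theta^\star$, gives

$$
\mathbb E\sum_s\langle\widehat\alpha(s-1)-g(s),z(s)\rangle\le\frac{\sqrt6}2\,\mathbb EN .
$$

Combine this with (7) and (8). The coefficient of $\mathbb EN$ is $(1+\sqrt6-\gamma)/2<0$. The remaining terms sum to $\gamma(M+1)+6M+8\gamma+5=30M+221$. ∎

### B.3 Proof of Proposition 3

Let $S$ be the last step of the epoch. Put

$$
\alpha^\circ=\Psi(\theta^\circ),\qquad g^\circ=\mathsf G\alpha^\circ,\qquad z_r=\theta_r-\theta^\circ,\qquad a_r=\alpha_r-\alpha^\circ .
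$$

The sequences $z_r$ and $a_r$ vanish before the epoch. Hence $a_r^l(s)=0$ whenever $s\le S$ and $2^l\ge\tau$. We may therefore view each $\mathsf G_r$ as a full tracker, by using the exact average on all remaining blocks.

Let $\mathcal F_s$ be generated by the independent randomness in the statement, and by the estimators of $\mathsf G,\mathsf G_1,\dots,\mathsf G_P$ attached to blocks starting at or before $s$. All these trackers are compatible with $(\mathcal F_s)$. By induction on $r$ and $s$, every $\theta_r$ and $\alpha_r$ is adapted, as are $\theta^\circ$ and $\alpha^\circ$. Indeed, although $\mathsf G$ is used for every $r$, the value of a trajectory at step $s$ never involves a block starting after $s$.

Define

$$
Y_r=\mathcal N_S(z_r)+\|z_r(S)\|^2+\mathcal N_S(a_r)+\|a_r(S)\|^2,\qquad X_r=\mathbb EY_r .
$$

Fix $r\ge1$. Adding the projection inequalities for $\theta_r(s)$ and $\theta^\circ(s)$ gives

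$$
\gamma\langle\mathsf Dz_r(s),z_r(s)\rangle\le-\langle g_r(s)-g^\circ(s),z_r(s)\rangle .
$$

Monotonicity of $\partial f_{ij}$ in (5), averaged over pairs, gives

$$
\gamma\langle\mathsf Da_r(s),a_r(s)\rangle\le\langle\widehat a_r(s),z_r(s)+\dot z_r(s)\rangle .
$$

Add these two inequalities and sum over $s\le S$. By Lemma 2 with $w=0$, the left-hand side is at least $\gamma Y_r/2$. Set $\xi(s)=g_r(s)-g^\circ(s)-\widehat a_r(s-1)$. By (6) with $u=\widehat a_r$, the right-hand side is at most $Y_r/2-\sum_s\langle\xi(s),z_r(s)\rangle$. Therefore

$$
\frac{\gamma-1}2\,Y_r\le-\sum_{s\le S}\langle\xi(s),z_r(s)\rangle .
$$

By linearity, $\xi$ is a combination of three tracking errors:

$$
\begin{aligned}
\xi(s)={}&\big[\mathsf G_ra_r(s)-\widehat a_r(s-1)\big]+\big[\mathsf Ga_{r-1}(s)-\widehat a_{r-1}(s-1)\big]\\
&-\big[\mathsf G_ra_{r-1}(s)-\widehat a_{r-1}(s-1)\big].
\end{aligned}
$$

Applying Proposition 1 to each of them yields

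$$
\frac{\gamma-1}2X_r\le\frac{\sqrt6}2X_r+2\sqrt6\,\sqrt{X_rX_{r-1}} .
$$

Since $\gamma=24>1+9\sqrt6$, it follows that $X_r\le X_{r-1}/4$.

All values of $z_0$ and $a_0$ have norm at most $2$, so $X_0\le2(32\tau+4)\le72\tau$. Finally, $z_r(s)$ is a sum of at most $\tau$ increments, so $\|z_r(s)\|\le\sqrt{\tau Y_r}$. Thus $\mathbb E\|z_r(s)\|\le\sqrt{72}\,\tau\,2^{-r}\le9\tau2^{-r}$. ∎

### B.4 Proof of Theorem 1

**A reference run.** Consider the run that, in each epoch, commits the rounding of $\theta^\circ$ instead of the rounding of $\theta_P$. It uses the same $\mathsf G$ and the same shifts $U$ as Algorithm 1. It does not depend on the local trackers. It is adapted to the filtration generated by $\mathsf G$, with all shifts placed in $\mathcal F_0$.

We check that it satisfies the hypothesis of Proposition 2. Denote its committed sequence by $\theta$, and let $\alpha=\Psi(\theta)$ and $\sigma=h\sqrt d=1/(3T^3)$. Within an epoch, $\|\theta(s)-\theta^\circ(s)\|\le\sigma$. The map $y\mapsto y-\operatorname{prox}_{\lambda f_{ij}}(y)$ is $1$-Lipschitz, so (3) gives

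$$
\|\alpha_{ij}(s)-\alpha^\circ_{ij}(s)\|\le\max_{s'<s}\|\alpha_{ij}(s')-\alpha^\circ_{ij}(s')\|+3\sigma/\lambda .
$$

These differences vanish before the epoch, so they are at most $3\tau\sigma/\lambda$. Hence $\|\mathsf G\alpha(s)-\mathsf G\alpha^\circ(s)\|\le18M\tau\sigma/\lambda$. Since $\theta^\circ$ satisfies (4) exactly, the two sides of (4) for $\theta$ differ by at most

$$
2\sigma+18M\tau\sigma/\lambda^2\le3T^2\sigma=1/T .
$$

Proposition 2 therefore applies to the reference run.

**Reuse of the stored pairs.** For each epoch, imagine running the inner loop from the history of the *reference* run. Say that the epoch *fails* if the roundings of $\theta_P$ and $\theta^\circ$ differ. If no epoch fails, then by induction over epochs, Algorithm 1 coincides with the reference run.

The reference history satisfies the hypothesis of Proposition 3. The shift of the current epoch is independent of $(\theta_P,\theta^\circ)$. Two fixed vectors $y,y'$ are rounded differently with probability at most $\|y-y'\|_1/h\le\sqrt d\,\|y-y'\|/h$. A union bound over the $T$ steps shows that some epoch fails with probability at most

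$$
T\cdot\frac{\sqrt d}h\cdot9\tau\,2^{-P}\le27dT^5\,2^{-P}\le\frac1T .
$$

The error never exceeds $2$. Algorithm 1 thus has expected error at most $(30M+223)/T$.

**Resources.** The tracker $\mathsf G$ has $2T$ landmarks per level. A local tracker has $\sum_{2^l<\tau}(\tau/2^l)4^l<\tau^2$ pairs. Since $M\le P$, at most $2P(T+\tau^2)$ observations are disclosed.

Fix a breadth-first tree from the root. By pipelining, $O(\Delta+k/B)$ rounds suffice to broadcast $k$ items, to collect $k$ items, or to compute $k$ vector sums. Step 1, including the broadcast of the drawn indices, thus takes $O(\Delta+P(T+\tau^2)/B)$ rounds.

Every pair used by $\mathsf G$ contains a landmark. The node where its other member starts can therefore run (3) for that pair. So $\mathsf G\alpha_{r-1}(s)$ is a sum of locally computable vectors, and each epoch takes $O(P(\Delta+\tau/B))$ rounds. The total number of rounds is

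$$
O\left(\frac{P\Delta T}\tau+\frac{P(T+\tau^2)}B\right).
$$

**Choice of parameters.** Let $\Lambda=\log_2(2dK)$, so that $P\le6\Lambda$ whenever $T\le K$. Let $c>0$ be a small universal constant.

Suppose first that $K\ge4\Lambda/c$ and $t\ge\Lambda\Delta/c$. Let $\tau$ and $T$ be the largest powers of two such that

$$
\tau\le\sqrt{\frac{cK}\Lambda},\qquad T\le\min\Big\{\frac{cK}\Lambda,\ \frac{c\,\tau t}{\Lambda\Delta}\Big\}.
$$

Then $2\le\tau\le T$. At most $24cK\le K$ observations are disclosed. Since $K\le Bt$, the number of rounds is $O(ct)$, which is at most $t$ for $c$ small enough. At most $2nK$ pairs are queried, each at most $(P+2)T\le K$ times by any node. The error is

$$
O(\Lambda/T)=O\left(\frac{\Lambda^2}K+\frac{\Lambda^{5/2}\Delta}{t\sqrt K}\right).
$$

If $K<4\Lambda/c$, the output $0$ meets the claimed bound.

In the remaining case, $C\Delta\le t<\Lambda\Delta/c$. The root collects $\lfloor cK\rfloor$ independent uniform pairs, runs projected stochastic subgradient descent, and broadcasts the averaged iterate. This takes at most $t$ rounds. The error is $O(1/\sqrt K)=O\big(\Lambda\Delta/(t\sqrt K)\big)$. ∎

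## Appendix C. Proof of Theorem 2

We call $V_1$ and $V_2$ the *sides*. Let $m=16K$ and $q=\lfloor n/(4m)\rfloor\ge n/(8m)$. On each side, choose $m$ disjoint groups of $q$ observations, indexed by $c\in[m]$.

We construct one random loss for each term of the bound. In each case, some realization of the loss gives at least the average error.

### C.1 The term $1/K$

Let $(\xi_{cc'})_{c,c'\in[m]}$ be independent uniform signs, and let $\theta_1$ denote the first coordinate of $\theta$. Set $f_{ij}(\theta)=\xi_{cc'}\theta_1$ if one of $i,j$ is in group $c$ of $V_1$ and the other is in group $c'$ of $V_2$. Set $f_{ij}=0$ otherwise. Then

$$
F(\theta)=Z\theta_1,\qquad Z=w\sum_{c,c'}\xi_{cc'},\qquad w=\frac{2q^2}{n^2}\ge\frac1{32m^2}.
$$

We have $\mathbb EZ^2=w^2m^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge wm/\sqrt3$.

A sign $\xi_{cc'}$ can be queried only after an observation from one of its two groups has left its side. So at most $Km$ signs are queried. Let $\mathcal T$ consist of the oracle answers and the internal randomness of the procedure. Given $\mathcal T$, the other signs are independent and uniform. Hence

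$$
\mathbb E\big[\mathbb E[Z\mid\mathcal T]^2\big]=\mathbb EZ^2-\mathbb E\operatorname{Var}(Z\mid\mathcal T)\le w^2Km=(wm/4)^2 .
$$

The output is $\mathcal T$-measurable and $|\theta_1|\le1$. The expected error is therefore

$$
\mathbb E|Z|+\mathbb E[Z\theta_1]\ge wm\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac{wm}4\ge\frac1{2^{11}K}. \tag{9}
$$

### C.2 The term $1/(k\sqrt K)$

**Construction.** Let $b=1/\sqrt{mk}$ and $\eta=b/(4k)$. Reserve $mk$ disjoint sets of $d_0$ coordinates, indexed by $(c,r)\in[m]\times[k]$, where

$$
d_0=\big\lceil50\,\eta^{-2}\ln(16|\mathcal V|Qk^2)\big\rceil .
$$

The assumption on $d$ allows this. Write $y^{(c,r)}$ for the restriction of $y$ to the set $(c,r)$. Let the $v_{c,r}$ be independent unit vectors, each supported on its own set, with independent uniform entries $\pm d_0^{-1/2}$. Define

$$
u_{c,0}=b,\qquad u_{c,r}(\theta)=\langle v_{c,r},\theta\rangle,\qquad\psi_{c,r}=(u_{c,r-1}-u_{c,r}-\eta)_+\quad(1\le r\le k).
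$$

Side $V_1$ *owns* the terms with odd $r$, and side $V_2$ owns those with even $r$. For an observation $i$ in group $c$ of a side, set

$$
\varphi_i(\theta)=\max\Big\{\frac1{4\sqrt k}\sum_{r\text{ owned by that side}}\psi_{c,r}(\theta),\ \ \|\theta\|-1\Big\}.
$$

Set $\varphi_i=0$ for all other observations, and let $f_{ij}=(\varphi_i+\varphi_j)/2$.

Terms of equal parity involve disjoint sets of vectors. The first argument of the maximum is thus $1/4$-Lipschitz, and it is at most $1/4$ at the origin. So $\varphi_i$ is convex and $1$-Lipschitz. It equals the first argument on $\Theta$, and the second when $\|\theta\|\ge2$.

The objective $F$ is nonnegative and vanishes at the unit vector $b\sum_{c,r}v_{c,r}$. On the other hand, suppose that $\theta\in\Theta$ and $u_{c,k}(\theta)\le\eta$. Then $\sum_r\psi_{c,r}(\theta)\ge b-(k+1)\eta\ge b/2$. It follows that

$$
F(\theta)\ge\frac1{8m}\cdot\frac{b}{8\sqrt k}\cdot\#\{c:\ u_{c,k}(\theta)\le\eta\}. \tag{10}
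$$

**A truncated execution.** Call $c$ *exposed* if an observation of one of the two groups with index $c$ ever leaves its side. At most $K$ indices are exposed.

Fix $c$. Condition on the internal randomness and on all vectors $v_{c',r}$ with $c'\ne c$. Divide time into phases, phase $p$ consisting of the times in $[(p-1)\delta,p\delta)$. Only phases $p\le k-1$ occur.

Run the procedure with a modified oracle. For $i$ in a group with index $c$, a query made in phase $p$ keeps only the terms $r\le p$ in $\varphi_i$. If the query is made outside the side of $i$, it keeps none of the terms. If the answers become inconsistent, the nodes continue by any fixed local rule within their query budgets.

In this execution, $v_{c,p}$ does not enter any answer before phase $p$. During phase $p$, it enters only answers given on the side that owns term $p$. The other side is at distance $\delta$, so it cannot be influenced before phase $p+1$. Consequently:

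- all queries of phase $p$ are independent of $v_{c,r}$ for $r>p$;
- the queries of phase $p$ on the side that does not own term $p$ are also independent of $v_{c,p}$;
- the output is independent of $v_{c,k}$.

Consider a query point $y$ chosen on a side in phase $p$. By the first two items, $y$ is independent of every vector $v_{c,r}$ that appears in a term of index greater than $p$ owned by that side. Call the query *good* if

$$
|\langle v_{c,r},y\rangle|\le\frac\eta5\,\|y^{(c,r)}\|\qquad\text{for all such }r .
$$

By Hoeffding's inequality, each of these conditions fails with probability at most $2e^{-d_0\eta^2/50}$. The same bound holds for the condition $u_{c,k}(\theta)\le\eta$ on the output.

Take a union bound over nodes, phases, query ranks and $r$, together with the output. There are at most $2|\mathcal V|Qk^2$ events. So, with probability at least $3/4$, all queries on the two sides are good and the output satisfies $u_{c,k}(\theta)\le\eta$. Call this event $\Omega_c$.

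**Comparison with the true execution.** Suppose that no observation with index $c$ has yet left its side. Consider a good query at $y$ that involves such an observation. Let $y'$ be the proximal point returned for the truncated loss.

For each $r$ in the definition of a good query, the truncated loss is invariant under orthogonal transformations of the coordinates $(c,r)$. By uniqueness of the proximal point, $y'^{(c,r)}$ is a multiple of $y^{(c,r)}$.

Let $x\in\{y,y'\}$. If $\|x\|\le2$, then $|u_{c,r}(x)|\le2\eta/5$ for all these $r$, so every dropped term vanishes near $x$. If $\|x\|>2$, the true and truncated versions of $\varphi_i$ both equal $\|\cdot\|-1$ near $x$. The true and truncated losses therefore agree near $y$ and near $y'$. By convexity, they give the same value, the same subgradient and the same proximal point.

By induction over the queries, on $\Omega_c$ the two executions coincide as long as $c$ is not exposed. Thus, in the true execution,

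$$
\mathbb P\big(u_{c,k}(\theta)\le\eta\big)\ge\frac34-\mathbb P(c\text{ is exposed}).
$$

Summing over $c$, the expected count in (10) is at least $3m/4-K\ge m/2$. Hence

$$
\mathbb EF(\theta)-\min_\Theta F\ge\frac{b}{128\sqrt k}=\frac1{2^9\,k\sqrt K}. \tag{11}
$$

The larger of the bounds (9) and (11) is at least $2^{-12}\big(1/K+1/(k\sqrt K)\big)$.

### C.3 The case $2t<\delta$

The output node is at distance greater than $t$ from one of the sides. Draw a uniform sign $\xi$. Set $\varphi_i(\theta)=\xi\theta_1$ for the observations starting on that side, and $\varphi_i=0$ otherwise. Let $f_{ij}=(\varphi_i+\varphi_j)/2$.

Then $F(\theta)=\rho\,\xi\theta_1$ for some $\rho\ge1/4$. The output is independent of $\xi$, so its expected error is $\rho\ge1/4$. ∎
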